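# Sharp smoothness of Gaussian probability functions under almost every linear perturbation of a smooth convex inequality system

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 90C15, 46E35, 44A12.

*Key words and phrases.* Probabilistic constraint, spheric-radial decomposition, constraint qualification, Sobolev regularity, Radon transform.

## Abstract

We study the probability that an $m$-dimensional Gaussian vector $\xi$ satisfies finitely many inequalities depending on $n$ decision variables. The inequalities are smooth, convex in $\xi$ and subject to exponential growth bounds, and we consider decisions for which the mean of $\xi$ is strictly feasible. Neither compactness nor a rank condition is imposed. We prove that, after addition of a term $A\xi$, the probability function has for almost every matrix $A$ locally square integrable derivatives of all orders below $m/2+1$, whatever the number of decisions and inequalities. If $m\ge n+2k-1$, it is $k$ times continuously differentiable for all $A$ outside a set of Hausdorff codimension at least $m-n-2k+2$. Systems of two inequalities of degree at most two show that these bounds are sharp. For separable systems, $m\ge 2k+1$ gives $k$ continuous derivatives for almost every $A$ and any $n$.

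## 1 Introduction

For a mapping $g:\mathbb R^n\times\mathbb R^m\to\mathbb R^p$ and an $m$-dimensional random vector $\xi$, consider the probability function

$$\varphi(x):=\mathbb P(g(x,\xi)\le 0). \tag{1}$$

Except in Example 5.1 and Section 6, we assume that

$$\begin{array}{l} g\text{ is infinitely differentiable},\\ g_j(x,\cdot)\text{ is convex for all }x\text{ and }j,\\ \xi\sim\mathcal N(0,R)\text{ with a positive definite correlation matrix }R,\end{array} \tag{2}$$

and that for each compact $X\subseteq\mathbb R^n$ and all multi-indices $\alpha,\beta$ with $|\beta|\le2$ there is a constant $C$ with

$$\|\partial_x^\alpha\partial_z^\beta g(x,z)\|\le Ce^{\|z\|}\qquad\forall x\in X\ \ \forall z\in\mathbb R^m. \tag{3}$$

Condition (3) holds, for instance, for polynomials in $z$ with coefficients depending smoothly on $x$. We work on the open set

$$D:=\{x\in\mathbb R^n\mid g_j(x,0)<0\ \ (j=1,\dots,p)\}.$$

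It contains every $x$ with $\varphi(x)>1/2$ at which the system has a Slater point [12, Prop. 3.11].

Derivatives of $\varphi$ are needed whenever a probabilistic constraint is treated by nonlinear programming. For a single inequality, van Ackooij and Henrion [12] derived continuous differentiability from a growth condition on $\nabla_xg$. For systems, they proved in [13] that $\varphi$ is locally Lipschitz on $D$ but may have kinks. They recovered differentiability under the *rank-2 constraint qualification* (R2CQ), which requires that at each feasible $z$ the $z$-gradients of any two active constraints be linearly independent. The first order theory has since been extended to Lipschitz data [4], heterogeneous families of constraints [15] and optimal control [6]. Second derivatives are studied in [14] and Lipschitz continuity of the gradient in [11]. For linear systems, higher derivatives are available when all active gradients are independent [5].

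In [13], $\varphi$ is represented as the mean, over the unit sphere, of a radial probability function which has kinks. We ask how much smoother this mean is than its integrand. For a particular system there may be no gain, because two constraints can coincide at some decision. We therefore pose the question for the perturbed functions

$$\varphi_A(x):=\mathbb P(g(x,\xi)+A\xi\le0),\qquad A\in\mathbb R^{p\times m}, \tag{4}$$

and Lebesgue almost every $A$. The perturbation preserves (2), (3) and $D$, and $\varphi_A\to\varphi$ locally uniformly on $D$ as $A\to0$ (Lemma 2.1). One might expect a typical $A$ simply to restore (R2CQ). This is not the case.

**Example 1.1** *Let $n=1$, $R=I$ and*

$$g(x,z):=\big(z_m-1,\ \ z_m-1+x+z_1^2+\dots+z_{m-1}^2\big).$$

*The two boundaries touch at $x=0$. A small perturbation only moves the point of contact, so (R2CQ) fails somewhere in $D$ for every small $A$. At that point $\varphi_A$ has a singularity of order $(m+1)/2$ (see Section 5). This is a kink for $m=1$, but it becomes milder as $m$ grows.*

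We show that this gain is a general phenomenon, although a system may have far more degenerate contacts, involving many constraints and accumulating at infinity. Under (2) and (3), our main result in Section 3 states that for almost every $A$

$$\varphi_A\in H^s_{\rm loc}(D)\qquad\text{for all } s<\frac m2+1,$$

where $H^s$ is the $L^2$-Sobolev space. The exponent depends neither on $n$ nor on $p$. In Section 4 we deduce that $\varphi_A\in C^k(D)$ for almost every $A$ if $m\ge n+2k-1$, and we bound the dimension of the set of exceptional matrices. For arbitrary $n$ and almost every $A$, the gradient formula of [13] holds on $D$ outside a set of dimension at most $n-m$. Section 5 shows that these numbers are optimal, and that the first order growth condition of [13] cannot replace (3). Section 6 treats separable systems, where the restriction on $n$ disappears. To our knowledge, these are the first results giving probability functions of nonlinear systems derivatives of arbitrarily high order without a rank condition. They do not decide whether a prescribed matrix, such as $A=0$, is exceptional.

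The proof has three steps. As a function of the perturbation, the radial probability has all Sobolev derivatives of order below $3/2$. Integration over the sphere then acts as a dual Radon transform and adds $(m-1)/2$ derivatives. Finally, derivatives in $x$ can be exchanged for derivatives in $A$.

Several ingredients come from other areas. Genericity through almost every linear perturbation is familiar in nonlinear programming [10]. Lemma 3.2 is a matrix version of the classical smoothing estimate for the Radon transform [8, Sect. II.5]. Averaging Fourier transforms over a parameter, and estimating the dimension of the exceptional parameters, are ideas from the theory of projections of measures [7, 9]. Smoothing by integration under a monotonicity hypothesis was studied in [3], and the singularities caused by tangencies in one integration variable in [2].

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm of vectors and matrices, $A_j$ for the $j$th row of $A$, and $\langle y\rangle:=(1+\|y\|^2)^{1/2}$. The density of $\xi$ is $\gamma$, and $\mu$ is the uniform probability measure on $\mathbb S^{m-1}$. By $\dim$ we mean Hausdorff dimension, and a negative upper bound on it means that the set is empty. The constant $C$ may change from line to line.

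### 2.1 Radial description of the perturbed system

Fix an open ball $U$ whose closure lies in $D$, and $\delta>0$ with $g_j(x,0)\le-\delta$ for all $x\in U$ and all $j$. For $x\in U$ and $v\in\mathbb S^{m-1}$, which we suppress in the notation, put

$$\theta_j(r):=-\frac{g_j(x,rv)}r\quad(r>0),\qquad \rho_j(t):=\sup\{r>0\mid\theta_j(r)\ge t\}\quad(t\in\mathbb R).$$

Since $\theta_j(r)\to\infty$ as $r\downarrow0$, we have $\rho_j(t)\in(0,\infty]$.

**Lemma 2.1** *For all $r>0$ and $t\in\mathbb R$,*

$$\theta_j'(r)\le-\delta/r^2,\qquad g_j(x,rv)+rt\le0\iff r\le\rho_j(t).$$

*Moreover, $(x,A)\mapsto\varphi_A(x)$ is continuous on $D\times\mathbb R^{p\times m}$.*

*Proof.* As in [13, Lemma 2.1], convexity gives

$$r^2\theta_j'(r)=g_j(x,rv)-\langle\nabla_zg_j(x,rv),rv\rangle\le g_j(x,0)\le-\delta .$$

So $\theta_j$ is strictly decreasing, which yields the equivalence. It also shows that each ray from the origin contains at most one zero of $z\mapsto g_j(x,z)+A_jz$. These zeros thus form a null set, and continuity follows by dominated convergence. □

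### 2.2 Weighted probability functions in spheric-radial form

Fix $M>0$ and let $\mathcal B:=\{A\mid\|A\|<M\}$. Choose $r_0>0$ such that $g_j(x,z)+M\|z\|<0$ for all $j$, all $x\in U$ and all $\|z\|\le2r_0$.

**Definition 2.1** *A function $w\in C^\infty(\mathbb R^n\times\mathbb R^m)$ is a weight if*

1. *it vanishes for $\|z\|\le r_0$ and for $x$ outside some compact subset of $U$;*
2. *$e^{c\|z\|}\partial_x^\alpha\partial_z^\beta w$ is bounded for all $c>0$, all $\alpha$ and all $|\beta|\le1$.*

With a weight we associate the function

$$P_w(x,A):=\int_{\{z\mid g(x,z)+Az\le0\}}w(x,z)\,dz .$$

Let $\zeta\in C_c^\infty(U)$, and let $\kappa\in C^\infty(\mathbb R^m)$ equal $1$ for $\|z\|\le r_0$ and $0$ for $\|z\|\ge2r_0$. Then $w_0(x,z):=\zeta(x)(1-\kappa(z))\gamma(z)$ is a weight. By the choice of $r_0$,

$$\zeta(x)\varphi_A(x)=\zeta(x)\int\kappa\gamma\,dz+P_{w_0}(x,A)\qquad\forall x\in\mathbb R^n\ \ \forall A\in\mathcal B. \tag{5}$$

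It therefore suffices to study the functions $P_w$. For $x\in U$, polar coordinates and Lemma 2.1 give

$$P_w(x,A)=\int_{\mathbb S^{m-1}}e_w(x,v,Av)\,d\mu(v), \tag{6}$$

where, for $t\in\mathbb R^p$,

$$e_w(x,v,t):=|\mathbb S^{m-1}|\int_0^{\min_j\rho_j(t_j)}w(x,rv)\,r^{m-1}\,dr .$$

The essential feature of (6) is that the integrand depends on $A$ only through $Av$.

### 2.3 Sobolev spaces

Let $\hat u(\tau):=\int u(y)e^{-i\langle\tau,y\rangle}dy$ and $\|u\|_{H^s}^2:=\int\langle\tau\rangle^{2s}|\hat u(\tau)|^2d\tau$. Multiplication by a test function is bounded on $H^s(\mathbb R^d)$ for every real $s$. In the Hölder classes $C^{k,\nu}$ we always take $0\le\nu<1$, with $C^{k,0}=C^k$. We use three standard facts.

**(S1)** If $s>k+\nu+d/2$, then each $u\in H^s(\mathbb R^d)$ agrees almost everywhere with a function of class $C^{k,\nu}$.

**(S2)** Let $\Delta_hu:=u(\cdot+h)-u$, and let $N$ be an integer with $N>s>0$. For $u\in L^2(\mathbb R^d)$, the possibly infinite quantity $\|u\|_{H^s}^2$ is equivalent to

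$$\|u\|_{L^2}^2+\int_{\|h\|\le1}\|\Delta_h^Nu\|_{L^2}^2\,\|h\|^{-d-2s}\,dh .$$

**(S3)** Call $y$ a Lebesgue point of $u$ if, for some number $c$, the mean of $|u-c|$ over $B(y,\varepsilon)$ tends to zero as $\varepsilon\downarrow0$. If $u\in H^\sigma(\mathbb R^d)$ with $\sigma>0$, then all points outside a set of dimension at most $d-2\sigma$ are Lebesgue points [1, Sects. 5.1 and 6.2].

## 3 Sobolev regularity of $\varphi_A$

This section leads to Theorem 3.1. We begin with the integrand in (6). The following lemma also takes care of the directions in which the feasible set is unbounded.

**Lemma 3.1** *Let $w$ be a weight, $0\le\omega\in C_c^\infty(\mathbb R^p)$ and $0<\sigma<3/2$. Then*

$$\sup_{x\in U,\ v\in\mathbb S^{m-1}}\|\omega\,e_w(x,v,\cdot)\|_{H^\sigma(\mathbb R^p)}<\infty .$$

*Proof.* All constants below are independent of $x$ and $v$. Put $u(r):=|\mathbb S^{m-1}|\,w(x,rv)r^{m-1}$. Treating the positive and negative parts separately, we may assume that $u$ is nonnegative and locally Lipschitz, vanishes on $[0,r_0]$, and satisfies $u+|u'|\le C_ce^{-cr}$ almost everywhere for each $c>0$. Then

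$$e_w(x,v,t)=\min_jf_j(t_j),\qquad f_j(t):=\int_0^{\rho_j(t)}u(r)\,dr .$$

Let $a_j:=\lim_{r\to\infty}\theta_j(r)\in[-\infty,\infty)$. On $(a_j,\infty)$ the function $\rho_j$ is the smooth inverse of $\theta_j$. Wherever $\rho_j\ge r_0$, Lemma 2.1 and (3) give

$$|\rho_j'|\le\rho_j^2/\delta,\qquad|\rho_j''|=|\theta_j''(\rho_j)|\,|\rho_j'|^3\le Ce^{\rho_j}\rho_j^6 .$$

Hence $f_j$, the locally Lipschitz function $f_j'=u(\rho_j)\rho_j'$ and its almost everywhere derivative $u'(\rho_j)(\rho_j')^2+u(\rho_j)\rho_j''$ are bounded by $C$ on this interval.

If $a_j$ is finite, then $\rho_j(t)\to\infty$ as $t\downarrow a_j$. Consequently $f_j(t)\to\int_0^\infty u$ and $f_j'(t)\to0$, while $f_j=\int_0^\infty u$ on $(-\infty,a_j]$. In all cases, $f_j$ is continuously differentiable on $\mathbb R$, both $f_j$ and $f_j'$ are bounded by $C$, and $f_j'$ is $C$-Lipschitz.

It follows that $F(t):=\omega(t)e_w(x,v,t)=\min_j\omega(t)f_j(t_j)$ is bounded by $C$ and $C$-Lipschitz, and that $F-C\|\cdot\|^2$ is concave. Thus

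$$|\Delta_h^2F|\le C\|h\|,\qquad\Delta_h^2F\le C\|h\|^2 .$$

For $\|h\|\le1$, the function $\Delta_h^2F$ is supported in a fixed ball and has integral zero. Its $L^1$-norm is therefore twice the integral of its positive part, which is at most $C\|h\|^2$. Together with the uniform bound this gives $\|\Delta_h^2F\|_{L^2}^2\le C\|h\|^3$. The assertion follows from (S2). □

Next we quantify the effect of integration over the sphere.

**Lemma 3.2** *Let $\eta\in C_c^\infty(\mathbb R^{p\times m})$ and $\sigma\ge0$. For a bounded Borel function $f$ on $\mathbb S^{m-1}\times\mathbb R^p$ with bounded support, put $Tf(A):=\int f(v,Av)\,d\mu(v)$. Then, with $C$ independent of $f$,*

$$\|\eta\,Tf\|^2_{H^{\sigma+(m-1)/2}(\mathbb R^{p\times m})}\le C\int\|f(v,\cdot)\|^2_{H^\sigma(\mathbb R^p)}\,d\mu(v).$$

*Proof.* Let $\hat f(v,\tau)$ be the Fourier transform in the second variable. For fixed $v$ and $B\in\mathbb R^{p\times m}$,

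$$\int\eta(A)f(v,Av)e^{-i\langle A,B\rangle}dA=(2\pi)^{-p}\int\hat f(v,\tau)\,\hat\eta(B-\tau v^T)\,d\tau . \tag{7}$$

Indeed, for Schwartz functions $f(v,\cdot)$ this follows from Fourier inversion and $\langle\tau,Av\rangle=\langle A,\tau v^T\rangle$, and both sides depend continuously on $f(v,\cdot)\in L^2(\mathbb R^p)$.

We claim that

$$\iint|\hat\eta(B-\tau v^T)|\,d\tau\,d\mu(v)\le C\langle B\rangle^{1-m}. \tag{8}$$

Since $\|B-\tau v^T\|^2=\|Bv-\tau\|^2+\|B-Bvv^T\|^2$ and $\hat\eta$ decreases rapidly, the integral in $\tau$ is at most $C(1+\|B-Bvv^T\|)^{-m}$. This proves (8) if $m=1$ or $\|B\|\le1$. Otherwise, let $b$ be a longest row of $B$, so that $\|b\|\ge\|B\|/\sqrt p$. Let $\vartheta\in[0,\pi/2]$ be the angle between the lines spanned by $b$ and $v$. Then $\|B-Bvv^T\|\ge\|b\|\sin\vartheta$, and the left side of (8) is at most

$$C\int_0^{\pi/2}(1+\|b\|\vartheta)^{-m}\,\vartheta^{m-2}\,d\vartheta\le C\|b\|^{1-m}.$$

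This proves the claim.

Integrating (7) in $v$ and using the Cauchy–Schwarz inequality with (8), we obtain

$$\langle B\rangle^{m-1}\,|\widehat{\eta Tf}(B)|^2\le C\iint|\hat f(v,\tau)|^2\,|\hat\eta(B-\tau v^T)|\,d\tau\,d\mu(v).$$

Multiply by $\langle B\rangle^{2\sigma}$ and integrate in $B$. As $\|\tau v^T\|=\|\tau\|$, we have $\int\langle B\rangle^{2\sigma}|\hat\eta(B-\tau v^T)|\,dB\le C\langle\tau\rangle^{2\sigma}$, and the assertion follows. □

**Corollary 3.1** *For each weight $w$, each $\eta\in C_c^\infty(\mathbb R^{p\times m})$ and each $s<m/2+1$,*

$$\sup_{x\in\mathbb R^n}\|\eta\,P_w(x,\cdot)\|_{H^s(\mathbb R^{p\times m})}<\infty .$$

*Proof.* For $x\notin U$ the function vanishes. Choose $\sigma\in(0,3/2)$ with $s\le\sigma+(m-1)/2$. Choose a test function $\omega\ge0$ with $\omega(Av)=1$ for all $A\in\operatorname{supp}\eta$ and all $v\in\mathbb S^{m-1}$. For $x\in U$, (6) gives $\eta P_w(x,\cdot)=\eta\,T(\omega e_w(x,\cdot,\cdot))$, and Lemmas 3.1 and 3.2 apply. □

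So far the regularity concerns $A$. The next identity transfers it to the decision variable.

**Lemma 3.3** *If $w$ is a weight, then so are $\partial_{x_i}w$ and $w_{ijl}:=w\,z_l\,\|z\|^{-2}\,\partial_{x_i}g_j$. In the sense of distributions on $\mathbb R^n\times\mathbb R^{p\times m}$,*

$$\partial_{x_i}P_w=P_{\partial_{x_i}w}+\sum_{j=1}^p\sum_{l=1}^m\partial_{A_{jl}}P_{w_{ijl}} . \tag{9}$$

*Proof.* The first statement follows from (3) and Definition 2.1. Let $\Theta:\mathbb R^p\to[0,1]$ be smooth with bounded gradient. For $z\ne0$, the chain rule gives

$$\partial_{x_i}\big[\Theta(g(x,z)+Az)\big]=\sum_{j,l}\frac{z_l}{\|z\|^2}\,\partial_{x_i}g_j(x,z)\;\partial_{A_{jl}}\big[\Theta(g(x,z)+Az)\big].$$

The coefficients on the right do not depend on $A$. Differentiating under the integral sign, we obtain (9) with $\int w\,\Theta(g+Az)\,dz$ in place of $P_w$, and likewise for the other weights. Now let $\Theta$ run through a sequence converging pointwise to the indicator function of $(-\infty,0]^p$. The integrals converge pointwise and boundedly in $(x,A)$, hence as distributions, and (9) follows. □

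We can now prove the main result.

**Theorem 3.1** *Assume (2) and (3), and let $0\le s<m/2+1$. Then:*

1. *The function $(x,A)\mapsto\varphi_A(x)$ belongs to $H^s_{\rm loc}(D\times\mathbb R^{p\times m})$.*
2. $\dim\{A\in\mathbb R^{p\times m}\mid\varphi_A\notin H^s_{\rm loc}(D)\}\le pm-(m+2-2s).$

*In particular, for almost every $A$ one has $\varphi_A\in H^s_{\rm loc}(D)$ for all $s<m/2+1$.*

*Proof.* Let $\zeta$ and $w_0$ be as in (5), and let $\eta\in C_c^\infty(\mathcal B)$. The function $\Psi(x,A):=\eta(A)P_{w_0}(x,A)$ has compact support, and it is continuous by (5) and Lemma 2.1.

For the first assertion it suffices, by (5), to show that $\Psi\in H^s$. Corollary 3.1 gives $\Psi\in L^2(\mathbb R^n;H^s(\mathbb R^{p\times m}))$. Fix an integer $N>s$ and a test function $\tilde\eta$ equal to $1$ near $\operatorname{supp}\eta$. By repeated use of Lemma 3.3, $\partial_{x_i}^N\Psi$ is a finite sum of terms $\eta\,\partial_A^\beta(\tilde\eta P_w)$ with weights $w$ and $|\beta|\le N$. By Corollary 3.1 again, it belongs to $L^2(\mathbb R^n;H^{s-N}(\mathbb R^{p\times m}))$. With $(y,B)$ denoting the variables dual to $(x,A)$, we conclude that

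$$\iint\Big(\langle B\rangle^{2s}+\|y\|^{2N}\langle B\rangle^{2s-2N}\Big)|\hat\Psi(y,B)|^2\,dy\,dB<\infty .$$

The first summand is at least $\|y\|^{2s}$ if $\|y\|\le\langle B\rangle$, and the second is at least $\|y\|^{2s}$ otherwise. Hence $\Psi\in H^s$.

For the second assertion, let $\sigma>0$ satisfy $s+\sigma<m/2+1$. As just shown, $\Psi\in H^{s+\sigma}$. So there is $f\in L^2$ with $\hat f=\langle y\rangle^s\langle B\rangle^\sigma\hat\Psi$. Let $G_\sigma\ge0$ be the Bessel kernel on $\mathbb R^{p\times m}$, defined by $\hat G_\sigma(B)=\langle B\rangle^{-\sigma}$, and put $f^*(A):=\|f(\cdot,A)\|_{L^2}$. Convolving $f$ with $G_\sigma$ in the variable $A$ gives the function with Fourier transform $\langle y\rangle^s\hat\Psi$. Minkowski's inequality therefore yields

$$Q(A):=\|\Psi(\cdot,A)\|_{H^s(\mathbb R^n)}\le C\,(G_\sigma*f^*)(A)=:V(A)\quad\text{for almost every }A,$$

where $V\in H^\sigma(\mathbb R^{p\times m})$.

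The Fourier transform of $\Psi(\cdot,A)$ depends continuously on $A$, so $Q$ is lower semicontinuous by Fatou's lemma. Thus, for every $A$, the value $Q(A)$ is at most the lower limit of the means of $V$ over $B(A,\varepsilon)$ as $\varepsilon\downarrow0$. This is finite at every Lebesgue point of $V$. By (S3) and (5), we have $\eta(A)\zeta\varphi_A\in H^s(\mathbb R^n)$ for all $A$ outside a set of dimension at most $pm-2\sigma$.

Letting $U$ and $M$ vary, we cover $D\times\mathbb R^{p\times m}$ by countably many sets $\{\zeta\ne0\}\times\{\eta\ne0\}$. The set in assertion 2 therefore has dimension at most $pm-2\sigma$, and we let $\sigma\uparrow m/2+1-s$. The last statement follows by taking a sequence of exponents $s\uparrow m/2+1$. □

## 4 Classical derivatives of $\varphi_A$

Theorem 3.1 has the following consequences for differentiability in the usual sense.

**Theorem 4.1** *Assume (2) and (3), and let $k\ge1$ be an integer.*

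1. *If $m\ge n+2k-1$, then $\varphi_A\in C^k(D)$ for almost every $A$. More precisely,*
$$\dim\{A\mid\varphi_A\notin C^k(D)\}\le pm-(m-n-2k+2).$$
2. *For almost every $A$, one has $\varphi_A\in C^{k,\nu}_{\rm loc}(D)$ whenever $k+\nu<1+(m-n)/2$.*
3. *For arbitrary $n$ and almost every $A$, the points of $D$ at which $\varphi_A$ is not Fréchet differentiable form a set of dimension at most $n-m$.*

*Proof.* Each $\varphi_A$ is continuous on $D$. By (S1), the set in assertion 1 is thus contained in $\{A\mid\varphi_A\notin H^s_{\rm loc}(D)\}$ for each $s$ in the nonempty interval $(k+n/2,\,m/2+1)$. Apply Theorem 3.1 and let $s\downarrow k+n/2$. Assertion 2 follows from (S1) and the last statement of Theorem 3.1.

For assertion 3, let $A$ be such that $\nabla\varphi_A\in H^\sigma_{\rm loc}(D)$ for all $\sigma<m/2$. By (S3), all $x\in D$ outside a set of dimension at most $n-m$ are Lebesgue points of $\nabla\varphi_A$. Let $x$ be such a point, with value $c\in\mathbb R^n$. By [13, Theorem 3.1], $\varphi_A$ is locally Lipschitz on $D$. For small $\varepsilon>0$, the functions

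$$y\mapsto\varepsilon^{-1}\big(\varphi_A(x+\varepsilon y)-\varphi_A(x)\big)$$

are therefore uniformly Lipschitz on the unit ball. They vanish at $0$, and their gradients tend to $c$ in $L^1$. By the Arzelà–Ascoli theorem they converge uniformly to $\langle c,\cdot\rangle$, which is Fréchet differentiability at $x$. □

It follows that the gradient formula [13, (26)] can be used without (R2CQ). Write $R=LL^T$ and $g^A(x,z):=g(x,z)+Az$, and let $\chi$ be the density of the chi distribution with $m$ degrees of freedom. For $x\in D$, put $\hat\rho(v):=\sup\{r\ge0\mid g^A(x,rLv)\le0\}$. If this number is finite, let $j(v)$ be the smallest index which is active at $\hat\rho(v)Lv$.

**Corollary 4.1** *Assume (2) and (3). For almost every $A$,*

$$\nabla\varphi_A(x)=-\int_{\{\hat\rho<\infty\}}\frac{\chi(\hat\rho(v))}{\langle\nabla_zg^A_{j(v)}(x,\hat\rho(v)Lv),Lv\rangle}\,\nabla_xg_{j(v)}(x,\hat\rho(v)Lv)\,d\mu(v) \tag{10}$$

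*for all $x\in D$ outside a set of dimension at most $n-m$. If $m>n$, this means for all $x\in D$.*

*Proof.* By Theorem 4.1 it suffices to prove (10) at a point $x$ of differentiability. Let $e_j(x',v)$ be the chi probability of $\{r\ge0\mid g_j^A(x',rLv)\le0\}$. For $x'$ near $x$ we have $\varphi_A(x')=\int\min_je_j(x',v)\,d\mu(v)$. Put $j(v):=1$ if $\hat\rho(v)=\infty$. Then $\tilde\varphi(x'):=\int e_{j(v)}(x',v)\,d\mu(v)$ majorizes $\varphi_A$ and equals it at $x$.

Apply [13, Corollary 3.2 and the proof of Theorem 3.1] to each single inequality. This shows that $e_j(\cdot,v)$ is Lipschitz near $x$, uniformly in $v$, and that its Clarke subdifferential at $x$ is a singleton. For $j=j(v)$, its element is the negative of the integrand in (10) if $\hat\rho(v)<\infty$, and zero otherwise. By dominated convergence, $\tilde\varphi$ is differentiable at $x$ with gradient equal to the right side of (10). Since $\tilde\varphi-\varphi_A$ has a minimum at $x$, the two gradients coincide. □

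## 5 Sharpness of the results

We now extend Example 1.1. Let $p=2$ and $R=I$. For an integer $q$ with $1\le q\le m$, put $d:=\min\{n,q\}$ and

$$g_1(x,z):=z_m-1,\qquad g_2(x,z):=z_m-1+x_1+\sum_{i=1}^{d-1}x_{i+1}z_i+\sum_{i=q}^{m-1}z_i^2 . \tag{11}$$

This system satisfies (2) and (3), with $D=\{x\mid x_1<1\}$. For small $A$, define

$$\ell_0:=\frac{1+A_{2m}}{1+A_{1m}}-1,\qquad\ell_i:=A_{2i}-(1+\ell_0)A_{1i}\quad(1\le i<m).$$

Let $\mathcal M_q$ consist of the matrices in a small open ball around $0$ with $\ell_i=0$ for $d\le i<q$. It is a submanifold of codimension $q-d$, and it is the whole ball if $q\le n$. For $A\in\mathcal M_q$, let $\bar x$ be any point with

$$\bar x_1=-\ell_0+\frac14\sum_{i=q}^{m-1}\ell_i^2,\qquad\bar x_{i+1}=-\ell_i\quad(1\le i<d). \tag{12}$$

These points form an affine subspace of dimension $n-d$, which lies in $D$ if the ball is small enough.

**Lemma 5.1** *For $A\in\mathcal M_q$, the perturbed system violates (R2CQ) at $\bar x$. Moreover,*

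$$\varphi_A(\bar x_1-t,\bar x_2,\dots,\bar x_n)=\psi_0(t)-\psi(t),$$

*where $\psi_0\in C^\infty(\mathbb R)$, $\psi(t)=0$ for $t\le0$, and $t^{-1-(m-q)/2}\psi(t)$ has a finite positive limit as $t\downarrow0$.*

*Proof.* Solving the perturbed inequalities for $z_m$, we write them as $z_m\le h_1$ and $z_m\le h_2$. Here $h_1,h_2$ are functions of $z_1,\dots,z_{m-1}$, and $h_1$ does not depend on $x$. With $c:=1/(1+A_{2m})>0$,

$$h_1-h_2=c\Big(x_1+\ell_0+\sum_{i=1}^{d-1}x_{i+1}z_i+\sum_{i=1}^{m-1}\ell_iz_i+\sum_{i=q}^{m-1}z_i^2\Big).$$

At the decision in question this equals $c(\|y\|^2-t)$, where $y:=(z_i+\ell_i/2)_{q\le i<m}\in\mathbb R^{m-q}$. For $t=0$, the graphs of $h_1$ and $h_2$ are tangent wherever $y=0$, so (R2CQ) fails.

Let $\Phi$ be the standard normal distribution function, and let $\mathbb E$ denote expectation in $\xi_1,\dots,\xi_{m-1}$. The probability equals $\mathbb E\,\Phi(\min\{h_1,h_2\})=\psi_0(t)-\psi(t)$, with

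$$\psi_0(t):=\mathbb E\,\Phi\big(h_1+c(t-\|y\|^2)\big),\qquad\psi(t):=\mathbb E\big[\Phi\big(h_1+c(t-\|y\|^2)_+\big)-\Phi(h_1)\big].$$

All derivatives of $\Phi$ are bounded, so $\psi_0$ is smooth. Clearly $\psi(t)=0$ for $t\le0$. For $t>0$, substitute $y=\sqrt t\,u$. By dominated convergence, $t^{-1-(m-q)/2}\psi(t)$ tends to

$$c\,\gamma_0\ \mathbb E\big[\Phi'(h_1|_{y=0})\big]\int_{\mathbb R^{m-q}}(1-\|u\|^2)_+\,du>0,$$

where $\gamma_0$ is the density of $y$ at $0$. For $q=m$, both $\gamma_0$ and the integral are to be read as $1$. □

**Theorem 5.1** *Let $n,m,k\ge1$. Each of the following statements holds for one of the systems (11).*

1. *For all $A$ near $0$, $\varphi_A\notin H^{m/2+1}_{\rm loc}(D)$.*
2. *The set $\{A\mid\varphi_A\notin C^k(D)\}$ contains a submanifold of codimension $\max\{m-n-2k+2,\,0\}$. It contains a neighbourhood of $0$ if $m<n+2k-1$.*
3. *If $n\le m$, then for all $A$ near $0$, $\varphi_A\notin C^{k,\nu}_{\rm loc}(D)$ whenever $k+\nu>1+(m-n)/2$.*
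4. *If $n\ge m$, then for all $A$ near $0$, $\varphi_A$ is nondifferentiable at every point of an $(n-m)$-dimensional affine subspace contained in $D$.*

*Proof.* For statement 1, take $q=1$ and $s:=m/2+1$. Then $\varphi_A$ depends on $x_1$ only. If $\varphi_A\in H^s_{\rm loc}(D)$, the product $\tilde\psi$ of $\psi$ with a suitable cutoff function, equal to $1$ near $0$, belongs to $H^s(\mathbb R)$. Let $N>s$ be an integer. For small $h>0$ and $0<t<h$ we have $\Delta_h^N\tilde\psi(t-Nh)=\psi(t)$, because $\psi$ vanishes on the negative half-line. Lemma 5.1 now gives, with some $c'>0$,

$$\|\Delta_h^N\tilde\psi\|_{L^2}^2\ge\int_0^h\psi(t)^2dt\ge c'h^{2s}.$$

This contradicts (S2).

Since $\psi$ vanishes for $t\le0$, Taylor's formula gives $\psi(t)=o(t^k)$ if $\psi$ is of class $C^k$ near $0$, and $\psi(t)=O(t^{k+\nu})$ if it is of class $C^{k,\nu}$. By Lemma 5.1, the former is impossible for $k\ge1+(m-q)/2$, and the latter for $k+\nu>1+(m-q)/2$. Statement 2 follows with $q:=\max\{m-2k+2,1\}$, and statement 3 with $q:=n$.

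Finally, for $q:=m$ the one-sided derivatives of $\psi$ at $0$ differ. This applies at every point (12) and proves statement 4. □

The growth condition in [13] concerns only $\nabla_xg$. The next example shows that under this condition alone no Sobolev regularity beyond order one can be expected.

**Example 5.1** Let $n=p=1$, $m\ge2$ and $R=I$. Choose a nonzero $\omega\in C_c^\infty((0,1))$ with $0\le\omega\le1$ and $|\omega''|\le1$. For powers of two $2\le\lambda_1<\lambda_2<\dots$, put

$$g(x,z):=z_2+z_1^2-2+\sum_{l\ge1}\lambda_l^{-1}\sin(\lambda_lx)\,\omega(z_1-l).$$

Then (2) holds, $D=\mathbb R$ and $|\partial_xg|\le1$. We claim that, for a suitable choice of the $\lambda_l$, one has $\varphi_A\notin H^s_{\rm loc}(\mathbb R)$ for all $s>1$ and all $\|A\|\le1/2$.

Put $c:=1/(1+A_{12})$ and $h:=c\,(2-\xi_1^2-\sum_{i\ne2}A_{1i}\xi_i)$, and define

$$\Gamma_l(u):=\mathbb E\big[\Phi(h-cu\,\omega(\xi_1-l))-\Phi(h)\big].$$

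The functions $\omega(\cdot-l)$ have disjoint supports. Hence, with uniform convergence,

$$\varphi_A(x)=\mathbb E\,\Phi(h)+\sum_{l\ge1}\Gamma_l(\lambda_l^{-1}\sin\lambda_lx).$$

We have $\Gamma_l(0)=0$. By compactness there is $\varepsilon_l>0$, independent of the frequencies, with $\Gamma_l'(u)\le-\varepsilon_l$ for $|u|\le1$ and $\|A\|\le1/2$. Choose $\lambda_l\ge\varepsilon_l^{-l}$.

For $j\ne l$, the $j$th summand is orthogonal to $\sin\lambda_lx$ on $[0,2\pi]$. This follows from the substitution $x\mapsto x+\pi/\lambda_l$ if $j>l$, and from $x\mapsto\pi/\lambda_j-x$ if $j<l$. Therefore

$$\Big|\int_0^{2\pi}\varphi_A(x)\sin(\lambda_lx)\,dx\Big|\ge\pi\varepsilon_l\lambda_l^{-1}\ge\pi\lambda_l^{-1-1/l}.$$

For a $2\pi$-periodic function in $H^s_{\rm loc}$ these integrals are $O(\lambda_l^{-s})$, which proves the claim.

## 6 Separable random inequality systems

Many applications lead to systems of the form $h(\xi)\le b(x)$, often with $n\ge m$. For these, the number of decision variables plays no role, and no convexity, smoothness or growth of $h$ is needed. For $p=1$, the proof below is essentially the Fourier argument of [7, 9]. For $p>m$, the law of $h(\xi)+A\xi$ may be singular for every $A$, so we work with its distribution function rather than with a density.

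**Theorem 6.1** *Let $h:\mathbb R^m\to\mathbb R^p$ be Borel measurable, and let $\xi$ be a nondegenerate Gaussian vector in $\mathbb R^m$. For almost every $A$, the function*

$$F_A(y):=\mathbb P(h(\xi)+A\xi\le y)$$

*belongs to $C^{k,\nu}_{\rm loc}(\mathbb R^p)$ whenever $k+\nu<m/2$. For these $A$ and $m\ge2k+1$, the function $x\mapsto\mathbb P(h(\xi)+A\xi\le b(x))$ is of class $C^k$ for every $n$ and every $b\in C^k(\mathbb R^n;\mathbb R^p)$.*

*Proof.* Fix $M>0$ and $\omega\in C_c^\infty(\mathbb R)$, and put $u_A(y):=F_A(y)\prod_j\omega(y_j)$. By Fubini's theorem,

$$\hat u_A(\tau)=\int\gamma(z)\prod_{j=1}^pK(h_j(z)+A_jz,\tau_j)\,dz,\qquad K(a,\lambda):=\int_a^\infty\omega(t)e^{-i\lambda t}dt .$$

One integration by parts gives $|K(a,\lambda)|\le C\langle\lambda\rangle^{-1}$. We claim that

$$\int_{\|A\|\le M}|\hat u_A(\tau)|\,dA\le C\langle\tau\rangle^{-m/2}\prod_{j=1}^p\langle\tau_j\rangle^{-1}. \tag{13}$$

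This is clear for bounded $\tau$. By symmetry we may therefore assume $|\tau_1|=\max_j|\tau_j|\ge1$. Repeated integration by parts shows that, uniformly in $a$,

$$K(a,\tau_1)=e^{-i\tau_1a}\sum_{l=0}^m\frac{\omega^{(l)}(a)}{(i\tau_1)^{l+1}}+O(|\tau_1|^{-m-1}).$$

The contribution of the remainder satisfies (13). By Fourier inversion of the $\omega^{(l)}$, the main term equals

$$\int_{\mathbb R}H(\sigma,\tau_1)\,e^{-i(\tau_1-\sigma)a}\,d\sigma,\qquad\text{where }|H(\sigma,\tau_1)|\le C|\tau_1|^{-1}\langle\sigma\rangle^{-m-2}.$$

Fix $\sigma$ and the rows $A_2,\dots,A_p$. Put $\lambda:=\tau_1-\sigma$ and

$$f(z):=\gamma(z)\,e^{-i\lambda h_1(z)}\prod_{j\ge2}\langle\tau_j\rangle K(h_j(z)+A_jz,\tau_j).$$

This function does not depend on $A_1$ and satisfies $|f|\le C\gamma$. For $|\lambda|\ge1$ we use the Cauchy–Schwarz inequality and Plancherel's theorem, and for $|\lambda|<1$ the bound $|\hat f|\le C$. In both cases,

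$$\int_{\|A_1\|\le M}|\hat f(\lambda A_1^T)|\,dA_1\le C\langle\lambda\rangle^{-m/2}\le C\langle\tau_1\rangle^{-m/2}\langle\sigma\rangle^{m/2}.$$

Multiplying by $|H(\sigma,\tau_1)|\prod_{j\ge2}\langle\tau_j\rangle^{-1}$ and integrating in $\sigma$ and in the remaining rows proves (13).

Let $s<m/2$ and $\varepsilon:=m/2-s$. The product of $\langle\tau\rangle^s$ with the right side of (13) is at most $C\prod_j\langle\tau_j\rangle^{-1-\varepsilon/p}$, which is integrable. Hence $\int\langle\tau\rangle^s|\hat u_A(\tau)|\,d\tau<\infty$ for almost every $A$. For such $A$, the function $u_A$ agrees almost everywhere with a function of class $C^{k,\nu}$ whenever $k+\nu\le s$. Since distribution functions are continuous from above, the two functions agree everywhere. Countably many choices of $M$, $\omega$ and $s$ prove the first assertion, and the second follows by the chain rule. □

**Remark 6.1** *The bound $m/2$ is sharp. For $p=1$ and $h(z)=\|z\|^2$, the function $F_A$ vanishes for $y\le y_0:=-\|A\|^2/4$, and $F_A(y)/(y-y_0)^{m/2}$ has a positive limit as $y\downarrow y_0$. So for $k\ge m/2$ there is no $A$ with $F_A\in C^k(\mathbb R)$.*
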